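\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ks}{\kappa_{\mathrm{SPK}}}
\newcommand{\Var}{\operatorname{Var}}
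\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\textbf{The Sliced Poincar\'e--Korn Inequality\\ for Convex Bodies and Log-Concave Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han related the stability of the inequality $SW_2^2\le\frac1dW_2^2$ to a spectral gap, the sliced Poincar\'e--Korn (SPK) constant $\ks(\mu)$. He computed it for isotropic Gaussians and asked whether $d\,\ks(\mu)$ is bounded below by a universal constant on isotropic log-concave measures. We settle this question.

For convex bodies the answer is positive in a strong form. Every isotropic convex body satisfies
\[
 d+2\le \ks^{-1}\le d+C,
\]
and we determine $\ks^{-1}$ up to an error $o(1)$ by an explicit formula involving the thin-shell variance.

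For log-concave measures the answer is negative. In every dimension $d\ge2$ there is an isotropic, unconditional, uniformly log-concave measure with $\ks=0$. We prove that all isotropic log-concave measures satisfy a dimension-free SPK inequality with the weight $\min\{1,d^{3/2}/|x|\}^3$, and that this weight is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $d\ge2$, let $\sigma$ be the uniform probability measure on $\Sd$, and let $\mu_\theta$ be the law of $\theta\cdot X$ when $X\sim\mu$. For probability measures with finite second moments put
\[
 SW_2^2(\mu,\nu)=\int_{\Sd}W_2^2(\mu_\theta,\nu_\theta)\dd\sigma(\theta),
 \qquad
 \cD(\mu,\nu)=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu).
\]
Projecting an optimal plan shows that $\cD\ge0$. For absolutely continuous $\mu$, Han \cite{Han} proved that $\cD=0$ exactly when the Brenier map $T$ from $\mu$ to $\nu$ belongs to
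\[
 \cA_d=\{x\mapsto\lambda x+x_0:\ \lambda\in\R,\ x_0\in\R^d\}.
\]
To quantify this, he defined the \emph{ridge defect} of a vector field and the \emph{SPK constant} by
\[
 \cR_\mu(u)=\int_{\Sd}\E\Var\bigl(\theta\cdot u(X)\mid\theta\cdot X\bigr)\dd\sigma(\theta),
 \qquad
 \ks(\mu)=\inf_{u\in\Tan_\mu\setminus\cA_d}\frac{\cR_\mu(u)}{\dist^2_{L^2(\mu)}(u,\cA_d)}.
\]
Here $\Tan_\mu$ is the closure in $L^2(\mu;\R^d)$ of the gradients of test functions. He showed \cite[Section 3.3]{Han} that
\begin{equation}\label{eq:han}
 \cR_\mu(T)\le\Lambda\,\cD(\mu,\nu)
\end{equation}
whenever the monotone maps from $\mu_\theta$ to $\nu_\theta$ are $\Lambda$-Lipschitz for almost every $\theta$. Lower bounds on $\ks$ therefore give stability estimates.

In \cite{Han} the gap is shown to be positive for isotropic Gaussians, where it equals $\frac{d-1}{d(d+2)}$, and for their bounded perturbations. It is also shown to degenerate along anisotropic Gaussians. Han asked whether $d\,\ks(\mu)\ge c$ for all log-concave $\mu$ that are \emph{isotropic}, that is, centered with identity covariance. As test cases he proposed unconditional measures, uniformly log-concave measures and heat-flow regularizations.

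\medskip

Most comparisons of sliced and classical distances bound the classical one by a power of the sliced one \cite{Bonnotte,CFMW,NWS}, or describe the local geometry of $SW_2$ in a fixed dimension \cite{PS}. Han's question is closer to the slicing, thin-shell and Kannan--Lov\'asz--Simonovits problems, which have now been solved; see \cite{KLslicing}, \cite{KLshell,CK} and \cite{BKL}. It is also related to the work of Hall and Li \cite{HL} and Leeb \cite{Leeb} on the first two conditional moments of a random vector given a typical projection. The SPK constant requires an estimate that is uniform over an infinite-dimensional space of fields. This space contains fields supported on sets of arbitrarily small measure, about which Gaussian approximation gives no information.

\subsection{Main results}

The letters $c,C$ denote positive universal constants, and $B_R$ is the centered ball of radius $R$. Our first theorem covers all isotropic log-concave measures and all vector fields.

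\begin{theorem}[Weighted SPK inequality]\label{thm:weighted}
Let $\mu$ be an isotropic log-concave measure on $\R^d$, $d\ge2$. For every $u\in L^2(\mu;\R^d)$,
\[
 \inf_{u_0\in\cA_d}\int|u-u_0|^2\,\min\Bigl\{1,\frac{d^{3/2}}{|x|}\Bigr\}^3\dd\mu(x)\le C\,d\,\cR_\mu(u).
\]
\end{theorem}

By H\"older's inequality, it follows that $\dist_{L^p(\mu)}^2(u,\cA_d)\le C_p\,d\,\cR_\mu(u)$ for $1\le p<2$. For measures supported in $B_{d^{3/2}}$ the theorem gives the bound that Han asked for.

Slightly below this radius the constant can be computed. For $X\sim\mu$ put
\[
 Z=\frac{|X|^2-d}{\sqrt d},\qquad v=\E Z^2,\qquad m=\E[ZX].
\]
Then $|m|^2\le v\le C$ by the thin-shell theorem. Let $\Gamma(\mu)$ be the largest eigenvalue of
\begin{equation}\label{eq:matrix}
 \begin{pmatrix}
 2&|m|&0\\
 |m|&2+\frac v2&\sqrt3\,|m|\\
 0&\sqrt3\,|m|&\frac{3v}2
 \end{pmatrix}.
\end{equation}

\begin{theorem}[The SPK constant in high dimension]\label{thm:asymptotic}
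Let $0<\varepsilon<1$ and $d\ge d_0(\varepsilon)$. Let $\mu$ be an isotropic log-concave measure on $\R^d$ such that
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\mu$ is supported in the centered ball of radius $d^{3/2-\varepsilon}$, or
\item $\mu=e^{-V}\dd x$ with $V\in C^2(\R^d)$ and $\nabla^2V\le d^{1-\varepsilon}I$.
\end{enumerate}
Then
\[
 \bigl|\ks(\mu)^{-1}-d-\Gamma(\mu)\bigr|\le Cd^{-c}.
\]
The same holds if $\Tan_\mu$ is replaced by $L^2(\mu;\R^d)$ in the definition of $\ks$.
\end{theorem}

For example, $\ks^{-1}-d$ tends to $2$ for the ball, to $12/5$ for the cube, and to $6$ for the simplex.

\begin{corollary}[Convex bodies]\label{cor:bodies}
Let $\mu$ be the uniform measure on a convex body in $\R^d$, $d\ge2$, and assume that $\mu$ is isotropic. Then
\[
 d+2\le\ks(\mu)^{-1}\le d+C .
\]
Moreover, with $T$ and $\Lambda$ as in \eqref{eq:han},
\[
 \dist^2_{L^2(\mu)}(T,\cA_d)\le(d+C)\,\Lambda\,\cD(\mu,\nu).
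\]
\end{corollary}

Finally, neither the radius nor the exponent in Theorem~\ref{thm:weighted} can be improved, and the unweighted inequality is false in general.

\begin{theorem}[Log-concave obstruction]\label{thm:obstruction}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $R\ge d^{3/2}$, the infimum of $d\,\ks(\mu)$ over all isotropic log-concave measures supported in $B_R$ lies between $c\,(d^{3/2}/R)^3$ and $C\,(d^{3/2}/R)^3$.
\item There is an isotropic unconditional measure $\mu=e^{-V}\dd x$ on $\R^d$, with $V-c|x|^2$ convex, such that $\ks(\mu)=0$.
\end{enumerate}
\end{theorem}

Thus the first two of Han's test cases fail. The third holds in high dimension by Theorem~\ref{thm:asymptotic}(b).

\paragraph{Central and remote hyperplanes.}
We view the ridge defect as a conditional variance on a random hyperplane through $X$. For hyperplanes near the origin we use the two-point method of Hall and Li \cite{HL}. It produces an explicit kernel, whose second-order expansion gives \eqref{eq:matrix}. The main new step concerns hyperplanes $H$ far in the tail. We prove that, at a typical point of $H$, most other hyperplanes through that point cut off more mass than $H$ does, provided they pass within distance $cd$ of the origin. Ranking the hyperplanes through each point then gives an operator bound that does not depend on how little mass $H$ carries. A typical hyperplane through $x$ has distance about $|x|/\sqrt d$ from the origin, and this explains the radius $d^{3/2}$.

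\paragraph{Further research.}
Chen and Klartag \cite{CK} proved that the simplex maximizes $v$ among convex bodies. It is therefore asymptotically the worst body in Corollary~\ref{cor:bodies} among those with $m=0$. We do not know whether this restriction can be dropped.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:central} and~\ref{sec:remote} treat central and remote hyperplanes. Section~\ref{sec:proofs} proves Theorems~\ref{thm:weighted} and~\ref{thm:asymptotic} and Corollary~\ref{cor:bodies}. Section~\ref{sec:examples} gives examples and proves Theorem~\ref{thm:obstruction}. Two computations are deferred to the appendices.

\section{The SPK constant and random hyperplanes}\label{sec:setup}

From now on $\mu=\rho\dd x$ is isotropic and log-concave. Integrals over subsets of an affine subspace are taken with respect to the Lebesgue measure of that subspace.

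\subsection{Log-concave measures}

Marginals of $\mu$ are again isotropic and log-concave. Besides the Pr\'ekopa--Leindler and Brunn--Minkowski inequalities, we use the following results.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F:density} An isotropic log-concave density on $\R^n$ is at most $C^n$; this is the slicing theorem \cite{KLslicing}. It is at least $c^n$ on $B_{1/9}$, and for $n=1$ it is at most $\min\{1,Ce^{-c|t|}\}$ \cite[Section 5]{LV}.

\item\label{F:moments} Let $W$ be any log-concave random vector and $Q$ a polynomial of degree at most two. Then $\|Q(W)\|_q\le Cq^2\|Q(W)\|_2$ for $q\ge2$, and $\PP(|Q(W)|<\lambda^2\E|Q(W)|)\le C\lambda$ for $\lambda>0$ \cite{CW}. By Borell's lemma \cite[Section 2.4]{BGVV}, $\PP(|W|>Ck\,\E|W|)\le e^{-k}$ for $k\ge1$, and $\E|W|$ is at most $C$ times the median of $|W|$.

\item\label{F:paouris} $\PP(|X|\ge r)\le e^{-cr}$ for $r\ge C\sqrt d$ \cite{Paouris}.

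\item\label{F:shell} $\E Z^2\le C$ \cite{KLshell,CK}. Also $\Var(X\cdot AX)\le C\log d\,\|A\|_{\HS}^2$ for symmetric $A$, by the Poincar\'e inequality of \cite{Klartag}. (Letwin \cite{Letwin} has removed the logarithm, but we do not need this.)

\item\label{F:clt} Let $\phi$ be the standard normal density. There is a universal $c_*>0$ such that, outside a set of directions of measure at most $C\exp(-d^{c_*})$, the density $p_\theta$ of $\mu_\theta$ satisfies $|p_\theta(t)/\phi(t)-1|\le Cd^{-c_*}$ for all $|t|\le d^{c_*}$ \cite{EK}.

\item\label{F:nazarov} If $(t_1,\dots,t_M)$ is a centered Gaussian vector whose coordinates have variance at least $\varsigma^2$, then $\PP(0<\max_it_i\le\tau)\le(\sqrt{2\log M}+2)\,\tau/\varsigma$ \cite{Nazarov,CCK}.
\end{enumerate}

\subsection{Spectral interpretation}

Let $\xi\sim N(0,I/d)$ be independent of $X\sim\mu$. Let $\cF$ be the $\sigma$-algebra generated by $(\xi,\xi\cdot X)$, and put
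\[
 Ju=\sqrt d\;\xi\cdot u(X),\qquad \sP=\E[\,\cdot\mid\cF].
\]
Unmarked norms of functions are $L^2$ norms. The map $J$ is an isometry. Since $\xi/|\xi|$ has law $\sigma$ and is independent of $|\xi|$, and $\E|\xi|^2=1$,
\begin{equation}\label{eq:spectral}
 d\,\cR_\mu(u)=\|Ju-\sP Ju\|^2=\|u\|^2-\|\sP Ju\|^2 .
\end{equation}
This quantity does not change when an element of $\cA_d$ is added to $u$.

The \emph{level} of an affine hyperplane $H$ is
\[
 \ell(H)=-\log\int_H\rho\ \ge0 .
\]
If it is finite, $\mu_H$ denotes the log-concave probability measure on $H$ with density proportional to $\rho$. If $0\notin H$, we let $D(H)$ be the $\mu$-measure of the side of $H$ that does not contain the origin. The random hyperplane $\sH=X+\xi^\perp$ is $\cF$-measurable, and the law of $X$ given $\cF$ is $\mu_{\sH}$.

Let $p_\xi$ be the density of $\xi\cdot X$ given $\xi$, and write $\mu_{\xi,t}=\mu_{\{\xi\cdot x=t\}}$. The coarea formula gives
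\begin{equation}\label{eq:twopoint}
 \E\int_\R p_\xi(t)^2\iint\Phi\dd\mu_{\xi,t}(x)\dd\mu_{\xi,t}(y)\dd t
 =\iint\frac{\sqrt d\;\E[\Phi\mid\xi\cdot(x-y)=0]}{\sqrt{2\pi}\,|x-y|}\dd\mu(x)\dd\mu(y)
\end{equation}
for $\Phi=\Phi(\xi,x,y)$ non-negative or absolutely integrable. Indeed, both sides integrate $\Phi$ against $\delta_0(\xi\cdot(x-y))$ times the product of the laws of $\xi,x,y$.

Fix $b=\min\{1/20,c_*/5\}$ and $t_0=d^{2b}$. We call $H$ \emph{remote} if $d^b<\ell(H)<\infty$. For large $d$, a remote hyperplane does not contain the origin. Define the $\cF$-measurable events
\[
 \cB=\{|\xi\cdot X|\le t_0\},\qquad \cT=\{\sH\text{ is remote}\}.
\]
By \ref{F:density}, $\dist(0,H)\le C(1+\ell(H))$. Thus, for large $d$ and up to a null set,
\begin{equation}\label{eq:cover}
 \cT^c\subset\cB\cup\{|\xi|>2\},
 \qquad
 \|\one_{\{|\xi|>2\}}\sP Ju\|\le\|\one_{\{|\xi|>2\}}Ju\|\le Ce^{-cd}\|u\| .
\end{equation}

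\section{Central hyperplanes}\label{sec:central}

Inside expectations we write $u=u(X)$ and $f=u(X)\cdot X/\sqrt d$. Then $u\perp\cA_d$ means that $\E u=0$ and $\E f=0$. Define
\[
 \cQ(u)=2\bigl\|\operatorname{Sym}\E[u\otimes X]\bigr\|_{\HS}^2
 +\tfrac12\bigl|\E[Zu+2fX]\bigr|^2+\tfrac32\bigl(\E[Zf]\bigr)^2 .
\]

\begin{lemma}[The limiting quadratic form]\label{lem:form}
The maximum of $\cQ(u)$ over $u\perp\cA_d$ with $\|u\|=1$ equals $\Gamma(\mu)+O(d^{-1/3})$. It is attained at the gradient of a polynomial.
\end{lemma}

For $x,y\in\R^d$ put
\[
 \alpha=\frac{|x|^2}d-1,\qquad\beta=\frac{|y|^2}d-1,\qquad\gamma=\frac{x\cdot y}d,\qquad\omega=|\alpha|+|\beta|+|\gamma|,
\]
and, for $x\neq y$,
\[
 K(x,y)=\frac{d^{3/2}}{\sqrt{2\pi}\,|x-y|}\;
 \E\Bigl[\xi\otimes\xi\,\frac{\one_{\{|\xi\cdot x|\le t_0\}}}{\phi(\xi\cdot x)}\Bigm|\xi\cdot(x-y)=0\Bigr].
\]

\begin{lemma}[The two-point kernel]\label{lem:kernel}
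If $\omega\le1/10$ and $k=((1-\gamma)^2-\alpha\beta)^{-1/2}$, then, in operator norm,
\[
 K(x,y)=kI+\frac{k^3}d\bigl(\beta\,x\otimes x+\alpha\,y\otimes y+(1-\gamma)(x\otimes y+y\otimes x)\bigr)+O(e^{-t_0^2/3}).
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:form} and~\ref{app:kernel}.

\begin{proposition}[Contribution of central hyperplanes]\label{prop:central}
For large $d$ and all $u\perp\cA_d$ with $\|u\|=1$,
\[
 d\,\|\one_{\cB}\sP Ju\|^2=\cQ(u)+O(d^{-c}).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to the kernel.}
Write $\sP Ju=h_\xi(\xi\cdot X)$. We compare
\[
 S=\|\one_\cB\sP Ju\|^2=\E\int_{-t_0}^{t_0}h_\xi^2\,p_\xi\dd t
 \qquad\text{with}\qquad
 S_0=\E\int_{-t_0}^{t_0}h_\xi^2\,\frac{p_\xi^2}{\phi}\dd t .
\]
Suppose that $\xi/|\xi|$ is not exceptional in \ref{F:clt} and that $\bigl||\xi|-1\bigr|\le d^{-1/4}$. Then $p_\xi/\phi=1+O(d^{-c})$ on $[-t_0,t_0]$. The other $\xi$ have probability at most $C\exp(-cd^{5b})$. For them we use $\int h_\xi^2p_\xi\le d|\xi|^2$ and $p_\xi/\phi\le3e^{t_0^2/2}/|\xi|$. Since $t_0^2=d^{4b}$,
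\begin{equation}\label{eq:SS0}
 S=(1+O(d^{-c}))S_0+O(d^{-2}).
\end{equation}
Let $X'$ be an independent copy of $X$, and let $u',f'$ be the corresponding copies of $u,f$. We have $\|K(x,y)\|_{\rm op}\le d^{3/2}e^{t_0^2/2}/|x-y|$. Also $\E|X-X'|^{-4}\le C$, by \ref{F:density} applied to a five-dimensional marginal. The same bounds justify the use of \eqref{eq:twopoint}, which gives
\[
 S_0=\E\bigl[u\cdot K(X,X')u'\bigr].
\]

\emph{Step 2: expansion.}
Evaluate $\alpha,\beta,\gamma$ at $(X,X')$. By \ref{F:moments}, \ref{F:shell} and $\E\gamma^2=1/d$, we have $\|\omega\|_q\le Cq^2/\sqrt d$. Hence $\PP(\omega>1/10)\le\exp(-cd^{1/4})$. For $\omega\le1/10$ we have $k^3=1+O(\omega)$ and
\[
 k=1+\gamma+\gamma^2+\tfrac12\alpha\beta+O(\omega^3),\qquad
 k^3(1-\gamma)=1+2\gamma+3\gamma^2+\tfrac32\alpha\beta+O(\omega^3).
\]
Accordingly, put
\begin{align*}
 \Xi={}&\bigl(1+\gamma+\gamma^2+\tfrac12\alpha\beta\bigr)\,u\cdot u'
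 +\bigl(1+2\gamma+3\gamma^2+\tfrac32\alpha\beta\bigr)ff'\\
 &+\frac{(u\cdot X')(u'\cdot X)}d+\frac{\beta f\,(u'\cdot X)+\alpha f'\,(u\cdot X')}{\sqrt d}.
\end{align*}
On $\{\omega\le1/10\}$, Lemma~\ref{lem:kernel} gives
\[
 |u\cdot Ku'-\Xi|\le C|u||u'|\Bigl[\Bigl(\omega+\frac{|u\cdot X'|}{|u|\sqrt d}+\frac{|u'\cdot X|}{|u'|\sqrt d}\Bigr)^3+e^{-t_0^2/3}\Bigr],
\]
with $0/0=0$. The three summands inside the cube have $L^6$ norm $O(d^{-1/2})$, and $|u||u'|$ has $L^2$ norm one. So this error has expectation $O(d^{-3/2})$. On $\{\omega>1/10\}$, H\"older's inequality bounds the contributions of $u\cdot Ku'$ and of $\Xi$ by
\[
 Cd^{3/2}e^{t_0^2/2}\,\PP(\omega>1/10)^{1/4}=O(d^{-2}).
\]
Therefore $S_0=\E\,\Xi+O(d^{-3/2})$.

\emph{Step 3: evaluation.}
We have $\E[u\cdot u']=\E[ff']=0$. Let $g$ be $f$ or a coordinate of $u$. Since $\E g=0$,
\[
 \E[\gamma^2gg']=d^{-2}\|\E[g\,X\otimes X]\|_\HS^2=d^{-2}\sup_{\|A\|_\HS=1}\Cov(g,X\cdot AX)^2 .
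\]
By \ref{F:moments} and \ref{F:shell}, the covariance is at most $C\sqrt{\log d}\,\|u_i\|$ for $g=u_i$, and at most $C\sqrt{\log d}$ for $g=f$. So the terms with $\gamma^2$ contribute $O(d^{-2}\log d)$. With $M=\E[u\otimes X]$, the remaining terms of $d\,\E\,\Xi$ add up to
\[
 \|M\|_\HS^2+\tfrac12|\E[Zu]|^2+2|\E[fX]|^2+\tfrac32(\E[Zf])^2+\Tr(M^2)+2\,\E[fX]\cdot\E[Zu]=\cQ(u).
\]
Since $\cQ(u)\le C$ by Lemma~\ref{lem:form}, the claim follows from \eqref{eq:SS0}.
\end{proof}

\section{Remote hyperplanes}\label{sec:remote}

\subsection{The geometry of a section}

Fix a hyperplane $H=\{\theta\cdot x=t\}$ of finite level $\ell$, with $|\theta|=1$ and $t\ge0$. Let $Y\sim\mu_H$ be independent of $\xi$, and let $s_1^2\ge\dots\ge s_{d-1}^2$ be the eigenvalues of $\Cov(Y)$ on $\theta^\perp$. Put
\[
 r=\E|Y|,\qquad n=\lfloor d/2\rfloor,\qquad s=\min\{1,s_n\},\qquad\ell_*=\min\{\ell,d\}.
\]

\begin{lemma}[Size of a section]\label{lem:size}
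We have $r\le C(\sqrt d+\ell)$. Moreover, for every integer $q\ge1$, every $d\ge d_0(q)$ and every affine line $L\subset\R^d$,
\begin{equation}\label{eq:negative}
 \E\dist(Y,L)^{-q}\le C_q(s\sqrt d)^{-q}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\{|x|\le2\sqrt d,\ |\theta\cdot x|\le2,\ |\theta\cdot x-t|\ge1/8\}$ has measure at least $1/4$. So it has a section $W$ parallel to $H$ with $\int_W\rho\ge1/16$. Let $r_0$ be the median of $|Y|$, and let $S=H\cap\{|x|\ge r_0\}$. By Pr\'ekopa--Leindler, the integral of $\rho$ over $(1-\alpha)S+\alpha W$ is at least $e^{-\ell}/16$. For $0\le\alpha\le1/2$ these sets lie in $\{|x|\ge r_0/2-\sqrt d\}$, and their hyperplanes sweep a slab of width at least $1/16$. Hence
\[
 \PP(|X|\ge r_0/2-\sqrt d)\ge e^{-\ell}/256 .
\]
Now \ref{F:paouris} and \ref{F:moments} give the first claim.

In the span of the first $n$ eigenvectors choose $N=\lfloor(n-1)/(q+1)\rfloor$ mutually orthogonal subspaces $E_i$ of dimension $q+1$, all orthogonal to the direction of $L$. For $y_0\in L$ we have $\dist(Y,L)^2\ge\sum_i|P_{E_i}(Y-y_0)|^2$. Each $P_{E_i}Y$ has covariance at least $s^2I$, hence density at most $(C/s)^{q+1}$. Thus $\E|P_{E_i}(Y-y_0)|^{-q}\le C_qs^{-q}$. The convexity inequality $(\sum a_i)^{-q/2}\le N^{-q/2-1}\sum a_i^{-q/2}$ gives \eqref{eq:negative}.
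\end{proof}

The next lemma is the main geometric step. It says that a half-space of mass at most $D(H)$ misses almost all of $\mu_H$ after a very small dilation.

\begin{lemma}[Comparison of caps]\label{lem:caps}
There is a universal $C_0$ such that the following holds for large $d$. Let $H$ be remote, let $2\le k\le\log^2d$, and put
\[
 \beta=C_0k^2\min\{1/\ell,\ s/\ell_*\}.
\]
If $w\in\R^d$ and $t'>0$ satisfy $\mu\{w\cdot x\ge t'\}\le D(H)$, then
\[
 \PP\bigl(w\cdot Y\ge(1+\beta)t'\bigr)\le8e^{-k}.
\]
\end{lemma}

\begin{proof}
Let $c_0$ be a small universal constant, let $C_0=2/c_0$, and put
\[
 G=c_0\max\{\ell,\ \ell_*/(ks)\},\qquad\alpha_1=k/G,\qquad W=\{x\in\theta^\perp:w\cdot x\ge0\}.
\]
Then $2\alpha_1\le\beta$. Since $\ell_*\ge d^b$, we also have $\alpha_1\le\min\{1/2,ks\}$ for large $d$. We claim that every convex $S\subset H$ with $\mu_H(S)\ge2e^{-k}$ satisfies
\begin{equation}\label{eq:gain}
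 \int_{(1-\alpha)S+\alpha W}\rho\ \ge\ \frac12e^{\alpha G}\int_S\rho
 \qquad(0\le\alpha\le\alpha_1).
\end{equation}

\emph{Step 1: gain from the level.}
By \ref{F:density} for a two-dimensional marginal, $\int_W\rho\ge c$. Also $\int_S\rho\le e^{-\ell}$. By Pr\'ekopa--Leindler, the left side of \eqref{eq:gain} is at least
\[
 (ce^\ell)^\alpha\int_S\rho\ge e^{\alpha\ell/2}\int_S\rho .
\]
Let $c_1<1$ be a small universal constant, to be chosen in Step 2. If $ks\ge c_1$, this proves \eqref{eq:gain} with any $c_0\le c_1/2$.

\emph{Step 2: gain from thin directions.}
Assume $ks<c_1$, so that $s=s_n$. Let $F\subset\theta^\perp$ be the span of the last $n$ eigenvectors. Their eigenvalues are at most $s^2$. By \ref{F:moments}, the set
\[
 S'=S\cap\{|P_F(x-\E Y)|\le Cks\sqrt n\}
\]
carries at least half of the mass of $S$. Its sections parallel to $F$ have volume at most $(Cks)^n$.

Let $U=F\cap W\cap\{\rho\ge e^{-C_1d}\}$. We show that $\operatorname{vol}_n(U)\ge c^n$ for a suitable universal $C_1$. Apply \ref{F:density} to the marginal on $F^\perp$, and to the marginal on the sum of $F^\perp$ and a line of $F$ containing $P_Fw$. This gives $\int_F\rho\le C^d$ and $\int_{F\cap W}\rho\ge c^d$. Since $\sqrt{\rho(x)\rho(0)}\le\rho(x/2)$, we also have $\int_F\sqrt\rho\le C^d$. So the part of $F$ where $\rho<e^{-C_1d}$ carries mass at most $e^{-C_1d/2}C^d$. For large $C_1$ we get $\int_U\rho\ge c^d/2$. The volume bound follows because $\rho\le C^d$.

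For $\lambda>0$ let $S_\lambda=S'\cap\{\rho>\lambda\}$, which is empty unless $\lambda\le C^d$. On $(1-\alpha)S_\lambda+\alpha U$ we have $\rho>\lambda^{1-\alpha}e^{-C_1\alpha d}\ge\lambda e^{-C\alpha d}$. The Brunn--Minkowski inequality in each section parallel to $F$ gives
\[
 \operatorname{vol}_{d-1}\bigl((1-\alpha)S_\lambda+\alpha U\bigr)
 \ge(1-\alpha)^{d-1}\Bigl(1+\frac{c\alpha}{ks}\Bigr)^n\operatorname{vol}_{d-1}(S_\lambda).
\]
Integrate in $\lambda$ and use $\alpha\le\min\{1/2,ks\}$. The left side of \eqref{eq:gain} is then at least
\[
 \frac12\exp\Bigl(\frac{c\alpha d}{ks}-C\alpha d\Bigr)\int_S\rho .
\]
For small $c_1$ the exponent is at least $c\alpha d/(2ks)$. Together with Step 1, this proves \eqref{eq:gain}.

\emph{Step 3: conclusion.}
Take $S=H$ and $\alpha=2/G$ in \eqref{eq:gain}. This gives $p_\theta(t-2t/G)\ge e\,p_\theta(t)$. By log-concavity, $p_\theta(t+x)\le p_\theta(t)e^{-Gx/(2t)}$ for $x\ge0$, and hence
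\[
 D(H)\le2t\,p_\theta(t)/G .
\]
Now suppose that $S=H\cap\{w\cdot x\ge(1+\beta)t'\}$ has $\mu_H(S)>8e^{-k}$. For $\alpha\le\alpha_1$ we have $(1-\alpha)(1+\beta)\ge1$. So $(1-\alpha)S+\alpha W$ lies in the half-space $\{w\cdot x\ge t'\}$ and in the hyperplane $\{\theta\cdot x=(1-\alpha)t\}$. By \eqref{eq:gain},
\[
 \mu\{w\cdot x\ge t'\}\ge t\int_0^{\alpha_1}4e^{-k}p_\theta(t)\,e^{\alpha G}\dd\alpha
 =4(1-e^{-k})\frac{t\,p_\theta(t)}G>D(H).
\]
This contradicts the hypothesis.
\end{proof}

\subsection{The rank of a hyperplane}

For $0<\tau\le\infty$ and $y\ne0$ define
\[
 \eta_\tau(y)=\PP(|\xi\cdot y|\le\tau),\qquad
 N_\tau(y,H)=\PP\bigl(|\xi\cdot y|\le\tau,\ D(y+\xi^\perp)\le D(H)\bigr).
\]
For $y\in H$, the ratio $N_\tau/\eta_\tau$ is the rank of $H$ among the hyperplanes through $y$ with $|\xi\cdot y|\le\tau$, ordered by the mass they cut off. Note that $\eta_\tau(y)$ is comparable to $\min\{1,\tau\sqrt d/|y|\}$.

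For remote $H$ and finite $\tau$, put
\[
 I_w=\{t'\in(0,\tau]:\mu\{w\cdot x\ge t'\}\le D(H)\},\qquad F_w(t')=\PP(w\cdot Y\ge t'),\qquad h=\beta\tau .
\]
The symmetry of $\xi$ and Lemma~\ref{lem:caps} give
\begin{equation}\label{eq:edge}
 N_\tau(y,H)=2\,\PP(\xi\cdot y\in I_\xi),
 \qquad
 F_w(t'+h)\le8e^{-k}\quad\text{for all }t'\in I_w .
\end{equation}

\begin{lemma}[Rank among all hyperplanes]\label{lem:strong}
Let $H$ be remote. Assume that $\ell\le d$ and $d$ is large, or that the hypotheses of Theorem~\ref{thm:asymptotic} hold with $d_0(\varepsilon)$ large. Then $\E N_\infty(Y,H)\le d^{-20}$.
\end{lemma}

\begin{proof}
Take $k=\log^2d$ and $\tau=k^2r/\sqrt d$. By \ref{F:moments}, $\PP(|\xi\cdot Y|>\tau)\le Ce^{-ck}$. We have
\[
 \frac hs=C_0k^4\frac r{\sqrt d}\min\Bigl\{\frac1{\ell s},\frac1{\ell_*}\Bigr\}.
\]
If $\ell\le d$, Lemma~\ref{lem:size} bounds this by $Ck^4(d^{-b}+d^{-1/2})$. If $\ell>d$ and (a) holds, it is at most $Ck^4d^{-\varepsilon}$. If $\ell>d$ and (b) holds, then $r\le C\ell$, and $s^2\ge d^{\varepsilon-1}$ by the Cram\'er--Rao inequality; so it is at most $Ck^4d^{-\varepsilon/2}$. In all cases $h/s\le d^{-a}$, where $a>0$ is universal in the first case and depends only on $\varepsilon$ otherwise.

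We show that $F_\xi$ is too smooth to drop on the scale $h$. Let $g_w$ be the density of $w\cdot Y$, and let $\Delta g(x)=g(x)-g(x+h)$. For an integer $j\ge1$, Cauchy--Schwarz and Plancherel give
\[
 |\Delta^{j+1}F_w(t')|=\Bigl|\int_{t'}^{t'+h}\Delta^jg_w\Bigr|\le h^{j+1/2}A_w,
 \qquad A_w^2=\int_\R\lambda^{2j}\,\bigl|\E e^{i\lambda w\cdot Y}\bigr|^2\dd\lambda .
\]
If $Y'$ is an independent copy of $Y$, then by \eqref{eq:negative}
\[
 \E A_\xi^2=\int_\R\lambda^{2j}\,\E e^{-\lambda^2|Y-Y'|^2/(2d)}\dd\lambda
 =C_j\,\E\Bigl(\frac{\sqrt d}{|Y-Y'|}\Bigr)^{2j+1}\le C_j's^{-2j-1}.
\]
Expand the finite difference and use \eqref{eq:edge} and the monotonicity of $F_w$. This gives
\[
 \PP(w\cdot Y\in I_w)\le\sup_{t'\in I_w}F_w(t')\le2^{j+4}e^{-k}+h^{j+1/2}A_w .
\]
Averaging over $w=\xi$, we get $\E N_\infty(Y,H)\le C_j\bigl(e^{-ck}+(h/s)^{j+1/2}\bigr)$. Take $j=\lceil21/a\rceil$.
\end{proof}

For a general measure we keep only the hyperplanes within distance about $ad$ of the origin. Their proportion $\eta_\tau$ can be arbitrarily small, so the estimate has to be relative to it.

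\begin{lemma}[Rank in a window]\label{lem:weak}
For every $\delta\in(0,1)$ there are $a>0$ and $d_0$ such that, for $d\ge d_0$, $\tau=ad$ and every remote $H$,
\begin{equation}\label{eq:rank}
 \PP\bigl(N_\tau(Y,H)>\delta\,\eta_\tau(Y)\bigr)\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
By \ref{F:moments}, the shell $\Omega=\{r/C_\delta\le|y|\le C_\delta r\}$ has $\mu_H(\Omega)\ge1-\delta/2$. On $\Omega$ the function $\eta_\tau$ is comparable to $\bar\eta=\min\{1,\tau\sqrt d/r\}$, with constants depending only on $\delta$. Let $Y_1,Y_2,\dots$ have law $\mu_H(\cdot\mid\Omega)\le2\mu_H$, and be independent of each other and of $\xi$. By Markov's inequality it suffices to make $\E N_\tau(Y_1,H)/\bar\eta$ smaller than a given positive function of $\delta$.

If $\ell\le d$, then $r\le Cd$. For any fixed $a$ and large $d$ we then have $\bar\eta=1$, and Lemma~\ref{lem:strong} applies.

Let $\ell>d$. Take an integer $M\ge2$ and $k=\log(32M)$. Then $h\le C_0k^2as$. Put $t_i=\xi\cdot Y_i$ for $1\le i\le M$. Condition on $\xi$ and $Y_1$, with $t_1\in I_\xi$. By \eqref{eq:edge}, the probability that some $t_i$ is at least $t_1+h$ is at most $16Me^{-k}=1/2$. Therefore
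\[
 \tfrac12\PP(t_1\in I_\xi)\le\PP\bigl(0<t_1\le\tau,\ t_1=\max_it_i\bigr)+M\,\PP\bigl(|t_1|\le\tau,\ |t_2-t_1|\le h\bigr).
\]
There are almost surely no ties, so by exchangeability the first term equals $M^{-1}\PP(0<\max_it_i\le\tau)$. By \ref{F:nazarov}, applied conditionally on the $Y_i$, it is at most $C_\delta\bar\eta\sqrt{\log M}/M$.

Given $Y_1,Y_2,t_1$, the variable $t_2$ is Gaussian with standard deviation $\dist(Y_2,\R Y_1)/\sqrt d$. By \eqref{eq:negative} with $q=1$, the second term is at most $C_\delta M\bar\eta\,h/s$. Hence
\[
 \E N_\tau(Y_1,H)\le C_\delta\,\bar\eta\,\Bigl(\frac{\sqrt{\log M}}M+Mk^2a\Bigr).
\]
Choose $M$ large, then $a$ small, and then $d_0$ large.
\end{proof}

\subsection{From ranks to an operator bound}

\begin{proposition}[Contribution of remote hyperplanes]\label{prop:remote}
Let $0<\tau\le\infty$, $0<\delta<1$ and $\cW=\{|\xi\cdot X|\le\tau\}$. If \eqref{eq:rank} holds for every remote $H$, then
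\[
 \|\one_{\cT\cap\cW}\,\sP Ju\|\le C\delta^{1/4}\|\one_\cW Ju\|
 \qquad\text{for all }u\in L^2(\mu;\R^d).
\]
\end{proposition}

\begin{proof}
Let $\mathcal E=\cW\cap\{N_\tau(X,\sH)\le\delta\,\eta_\tau(X)\}$. We show that $\mathcal E$ is rare given $X$, while its complement is rare given $\cF$.

Fix $X=x$. Then $N_\tau(x,\sH)$ is the distribution function of $D(\sH)$ under the finite measure $\PP(\,\cdot\cap\cW\mid X=x)$, evaluated at $D(\sH)$ itself. Hence $\PP(\mathcal E\mid X)\le\delta\,\PP(\cW\mid X)$. Given $X$ and $\cW$, the law of $\xi$ is log-concave, and $Ju$ is linear in $\xi$. So Cauchy--Schwarz and \ref{F:moments} give
\[
 \|\one_{\mathcal E}Ju\|^2\le C\sqrt\delta\,\|\one_\cW Ju\|^2 .
\]
On the event $\cT\cap\cW\in\cF$, the hypothesis says that $\PP(\mathcal E^c\mid\cF)\le\delta$. On this event we therefore have $|\sP(\one_{\mathcal E^c}Ju)|^2\le\delta\,\sP(|Ju|^2)$. Integrate over $\cT\cap\cW$ and combine the two bounds by the triangle inequality.
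\end{proof}

\section{The SPK inequalities and stability}\label{sec:proofs}

\subsection{The constant in high dimension}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
By Lemma~\ref{lem:strong} and Markov's inequality, \eqref{eq:rank} holds with $\tau=\infty$ and $\delta=d^{-10}$. Let $u\perp\cA_d$ and $\|u\|=1$. Proposition~\ref{prop:remote} gives $\|\one_\cT\sP Ju\|^2\le Cd^{-5}$. Together with \eqref{eq:spectral}, \eqref{eq:cover} and Proposition~\ref{prop:central}, this gives
\[
 d\,\cR_\mu(u)=1-\frac{\cQ(u)+O(d^{-c})}d .
\]
Gradients of polynomials belong to $\Tan_\mu$ by a cut-off argument, since $\mu$ has moments of all orders. By Lemma~\ref{lem:form}, the infimum of $d\,\cR_\mu(u)$ is therefore $1-(\Gamma(\mu)+O(d^{-c}))/d$, both over $\Tan_\mu$ and over all fields. Take reciprocals and use $\Gamma(\mu)\le C$.
\end{proof}

\subsection{The weighted inequality}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
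\emph{Large dimensions.}
Fix $\delta$ so that the constant $C\delta^{1/4}$ in Proposition~\ref{prop:remote} is at most $1/4$. Take $\tau=ad$ from Lemma~\ref{lem:weak}, so that $a$ is universal. Subtract an element of $\cA_d$ from $u$ so that $u_1=u\one_{B_d}$ is orthogonal to $\cA_d$. Put $u_2=u-u_1$ and $\mathcal N=\|\one_\cW Ju\|$.

Let $g$ be a standard normal variable and $\lambda=ad^{3/2}/|x|$. Split $u(x)$ into its components parallel and orthogonal to $x$. Then
\[
 \E[\one_\cW|Ju|^2\mid X=x]=|u^\parallel|^2\,\E[g^2;|g|\le\lambda]+|u^\perp|^2\,\PP(|g|\le\lambda)\ge c\min\{1,\lambda\}^3|u(x)|^2 .
\]
So $\int|u|^2\min\{1,d^{3/2}/|x|\}^3\dd\mu\le C\mathcal N^2$. In particular $\|u_1\|\le C\mathcal N$.

Proposition~\ref{prop:remote} gives $\|\one_{\cT\cap\cW}\sP Ju\|\le\mathcal N/4$. Proposition~\ref{prop:central} and \eqref{eq:cover} give $\|\one_{\cT^c}\sP Ju_1\|\le Cd^{-1/2}\mathcal N$. On $\cT^c$, Lemma~\ref{lem:size} gives $\PP(|X|>d\mid\cF)\le Cd^{-1/2}$, so by Cauchy--Schwarz $\|\one_{\cT^c\cap\cW}\sP Ju_2\|\le Cd^{-1/4}\mathcal N$. For $d$ above a universal threshold we conclude that $\|\one_\cW\sP Ju\|\le\mathcal N/2$. Hence
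\[
 d\,\cR_\mu(u)\ge\|\one_\cW(Ju-\sP Ju)\|^2\ge\mathcal N^2/4 .
\]

\emph{Bounded dimensions.}
It remains to prove the inequality with a constant depending only on $d$. We use a quantitative form of the three-point argument in \cite[Section 2]{Han}. Let
\[
 e(x,y)=P_{(x-y)^\perp}\bigl(u(x)-u(y)\bigr),
\]
which does not change when an element of $\cA_d$ is added to $u$. By \ref{F:density}, $p_\xi\ge|\xi|\,p_\xi^2$. So \eqref{eq:twopoint} with $\Phi=\frac12|\xi|\,(\xi\cdot(u(x)-u(y)))^2$ gives
\[
 \iint\frac{|e(x,y)|^2}{|x-y|}\dd\mu(x)\dd\mu(y)\le C_d\,\cR_\mu(u).
\]
Fix three small balls in $B_{1/9}$, centered at the vertices of a triangle, such that every line is at distance at least $c$ from one of them. By \ref{F:density} and averaging, there are points $y_1,y_2,y_3$, one in each ball, with
\begin{equation}\label{eq:anchors}
 \sum_i\int\frac{|e(x,y_i)|^2}{1+|x|}\dd\mu(x)+\sum_{i<j}|e(y_i,y_j)|^2\le C_d\,\cR_\mu(u).
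\end{equation}
For any vector $w$ we have $|P_{(x-y)^\perp}w|=|w|\dist(y,x+\R w)/|x-y|$. Taking $w=u(x)$ gives
\begin{equation}\label{eq:triangulate}
 |u(x)|\le C(1+|x|)\sum_{i:\,y_i\ne x}\bigl(|e(x,y_i)|+|u(y_i)|\bigr).
\end{equation}
Subtract an element of $\cA_d$ so that $u(y_1)=0$ and $u(y_2)=e(y_2,y_1)$. By \eqref{eq:anchors}, and by \eqref{eq:triangulate} at $x=y_3$, we get $|u(y_i)|^2\le C_d\cR_\mu(u)$ for all $i$. Now square \eqref{eq:triangulate}, divide by $(1+|x|)^3$ and integrate. This gives $\int|u|^2(1+|x|)^{-3}\dd\mu\le C_d\cR_\mu(u)$, as required.
\end{proof}

\subsection{Stability for convex bodies}

\begin{proof}[Proof of Corollary~\ref{cor:bodies}]
The support of $\mu$ lies in $B_{d+1}$ \cite[Theorem 4.1]{KLS}. Use Theorem~\ref{thm:asymptotic} with $\varepsilon=1/4$ for large $d$, and Theorem~\ref{thm:weighted} for the remaining $d$. We get
\[
 \dist^2_{L^2(\mu)}(u,\cA_d)\le(d+C)\,\cR_\mu(u)\qquad\text{for all }u\in L^2(\mu;\R^d).
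\]
This is the upper bound. With \eqref{eq:han} it gives the stability estimate.

For the lower bound take $u=Ax$, with $A$ symmetric, $\Tr A=0$ and $\|A\|_\HS=1$. Then $u\perp\cA_d$ and $\|u\|=1$. Approximating $\theta\cdot u$ by $(\theta\cdot A\theta)\,\theta\cdot x$ gives
\[
 \cR_\mu(u)\le\int_{\Sd}\bigl(|A\theta|^2-(\theta\cdot A\theta)^2\bigr)\dd\sigma=\frac1d-\frac2{d(d+2)}=\frac1{d+2}.\qedhere
\]
\end{proof}

\section{Examples and obstructions}\label{sec:examples}

\subsection{Explicit constants}

If $m=0$, then $\Gamma=\max\{2+v/2,\,3v/2\}$. This applies by symmetry in the following cases. The value of $v$ for the simplex is given in \cite[Corollary 1.3]{CK}.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
\textbf{Measure}&$\lim v$&$\lim\,(\ks^{-1}-d)$\\
\hline
Euclidean ball&$0$&$2$\\
cube&$4/5$&$12/5$\\
standard Gaussian&$2$&$3$\\
regular simplex&$4$&$6$\\
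\hline
\end{tabular}
\end{center}

The Gaussian entry agrees with Han's exact value $\frac{d(d+2)}{d-1}=d+3+\frac3{d-1}$.

If $X$ is isotropic and log-concave and $g$ is an independent standard Gaussian vector, the potential of $\sqrt{1-t}\,X+\sqrt t\,g$ satisfies $\nabla^2V\le I/t$. So Theorem~\ref{thm:asymptotic}(b) covers all heat-flow regularizations with $d^{\varepsilon-1}\le t\le1$.

\subsection{A distant conical tip}

Write $x=(x_1,z)\in\R\times\R^{d-1}$ and $|z|_*=|z|/(4\sqrt d)$. Both counterexamples start from the probability measure proportional to $\Psi e^{-|x|^2/2}\dd x$, where
\begin{equation}\label{eq:Psi}
 \Psi=\one_{\{|x_1|/L+|z|_*\le1\}}\quad(L\ge4\sqrt d)
 \qquad\text{or}\qquad
 \Psi=\exp\Bigl(-\frac{x_1^2}{1-|z|_*}\Bigr)\one_{\{|z|_*<1\}} .
\end{equation}
Both functions are log-concave. For the second one this follows from
\begin{equation}\label{eq:tangent}
 \frac{x_1^2}{1-|z|_*}=\sup_{r\in\R}\bigl(2rx_1-r^2+r^2|z|_*\bigr).
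\end{equation}
In both cases $\Psi\le1$ has Gaussian mean at least $c$. So the covariance has the form $\operatorname{diag}(a_1,a_2,\dots,a_2)$ with $c\le a_i\le C$. A diagonal rescaling gives an isotropic unconditional measure $\mu=e^{-V}\dd x$ with $V-c|x|^2$ convex.

Our test fields will be supported on sets whose measure tends to zero. Since $\cA_d$ is finite-dimensional, they satisfy $\dist_{L^2(\mu)}(u,\cA_d)/\|u\|\to1$.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}\textup{(i)}]
The lower bound follows from Theorem~\ref{thm:weighted}. For the upper bound we may assume that $R/d^{3/2}$ is large, since $d\,\ks\le1$ and the isotropic ball lies in $B_{d^{3/2}}$. Take the first function in \eqref{eq:Psi} with $L=cR$. The support of $\mu$ is a double cone inside $B_R$, on which the density is positive and continuous. In orthonormal coordinates centered at a tip, the support is contained in
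\[
 \mathcal C=\{(y,z):|z|\le\omega y\},\qquad\omega\le C\sqrt d/R,
\]
and coincides with $\mathcal C$ near the tip. Note that $d\omega$ is small.

Write $z=\omega y\zeta$. A multiple of Lebesgue measure on $\mathcal C$ is the product of $\mathrm d(y^d)$ and the uniform law of $\zeta$ in the unit ball of $\R^{d-1}$. Norms below refer to this measure. Let $g=(g_1,g')$ be a standard Gaussian vector. We construct a smooth gradient $u$ and ridge functions $h_g$ of $g\cdot(y,z)$, all vanishing on $\mathcal C\cap\{y>3\}$, such that
\begin{equation}\label{eq:cone}
 \|u\|\ge c,\qquad\E\|g\cdot u-h_g\|^2\le C(d\omega)^3 .
\end{equation}
Shrinking these functions towards the tip then gives $d\,\ks(\mu)\le C(d\omega)^3\le C(d^{3/2}/R)^3$.

Fix a non-zero $\chi\in C_c^\infty((0,1))$ and put $f(y)=\chi'(d(y-1))$. Then $f$ is supported in $[1,1+1/d]$, and $|f^{(j)}|\le Cd^j$ for $j\le2$. Let
\[
 u=\nabla\Bigl(\frac1d\chi(d(y-1))+\frac12f'(y)|z|^2\Bigr)=\Bigl(f(y)+\frac12f''(y)|z|^2,\ f'(y)z\Bigr).
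\]
We have $\|f\|\ge c$ and $\|f''|z|^2\|\le C(d\omega)^2$, so $\|u\|\ge c$. Put $\delta_g=2d\omega\max\{1,|g'|/\sqrt d\}$, which is independent of $g_1$.

If $|g_1|<\delta_g$, take $h_g=0$. Then $\|g\cdot u\|^2\le Cg_1^2+Cd\omega^2|g'|^2\le C\delta_g^2$. These $g$ contribute at most $C\,\E\delta_g^3$.

If $|g_1|\ge\delta_g$, take
\[
 h_g=g_1f(y+g'\cdot z/g_1)=g_1f(y+\beta y),\qquad\beta=\omega\,g'\cdot\zeta/g_1 .
\]
We have $d|\beta|\le\delta_g|S|/(2|g_1|)$, where $S=\sqrt d\,\zeta\cdot g'/|g'|$. In particular $|\beta|\le1/2$. The variable $S$ is subgaussian with a universal constant. Now
\[
 g\cdot u-h_g=\tfrac12g_1f''(y)|z|^2-g_1\bigl[f(y+\beta y)-f(y)-f'(y)\beta y\bigr].
\]
The bracket and $h_g$ vanish unless $y\le y_\beta=(1+1/d)/(1-|\beta|)\le3$. The bracket is bounded by $C(d\beta)^2$, and $y_\beta^d\le e^{1+2d|\beta|}\le e^{1+|S|}$. Therefore
\[
 \|g\cdot u-h_g\|^2\le Cg_1^2(d\omega)^4+C\frac{\delta_g^4}{g_1^2}\,\E_\zeta\bigl[S^4e^{|S|}\bigr]\le Cg_1^2(d\omega)^4+C\frac{\delta_g^4}{g_1^2}.
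\]
The expectation over $\{|g_1|\ge\delta_g\}$ is at most $C(d\omega)^4+C\,\E\delta_g^3$. Since $\E\delta_g^3\le C(d\omega)^3$, this proves \eqref{eq:cone}.
\end{proof}

\subsection{A log-concave counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}\textup{(ii)}]
Take the second function in \eqref{eq:Psi}. We label points by their coordinates $(x_1,z)$ before the rescaling, and write $e^{-V_0}=\Psi e^{-|x|^2/2}$. For large $r$ substitute
\[
 x_1=r+y/r,\qquad z=\zeta/r^2,\qquad V_r(y,\zeta)=V_0-\tfrac32r^2 .
\]
Then $V_r\to3y+|\zeta|_*$ pointwise as $r\to\infty$. By \eqref{eq:tangent}, $V_r\ge3y+|\zeta|_*$.

With $\chi$ as above, let $u_r=\chi'(y)e_1$. On the support of $\mu$ this is the gradient of a test function, because $y$ is an affine function of the first coordinate and $z$ is bounded. Fix $\theta$ with $\theta_1\ne0$. The projection of the rescaled point onto $\theta$ is a non-constant affine function of $y+w\cdot\zeta/r$, where $w$ depends on $\theta$ but not on $r$. Hence
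\[
 \frac{\E\Var(\theta\cdot u_r(X)\mid\theta\cdot X)}{\|u_r\|^2}
 \le\frac{\iint|\chi'(y)-\chi'(y+w\cdot\zeta/r)|^2e^{-V_r}\dd y\dd\zeta}{\iint\chi'(y)^2e^{-V_r}\dd y\dd\zeta}.
\]
The denominator has a positive limit. For large $r$, the integrand in the numerator is supported in $\{|y|\le1+|\zeta|_*/4\}$, where it is at most $Ce^{-|\zeta|_*/4}$. So the numerator tends to zero by dominated convergence. The left side is at most one for every $\theta$. Integrating in $\theta$ gives $\cR_\mu(u_r)/\|u_r\|^2\to0$, and thus $\ks(\mu)=0$.
\end{proof}

\appendix

\section{The limiting quadratic form}\label{app:form}

We prove Lemma~\ref{lem:form}. Regard $Z$ as a polynomial in $x$. For a trace-free symmetric matrix $A$, a vector $e$ and a scalar $a$, let
\[
 \mathcal L(A,e,a)=\nabla\Bigl(\frac{x\cdot Ax}{\sqrt2}+\frac{Z\,e\cdot x}{\sqrt2}+\sqrt{\frac32}\,\frac{aZ^2}4\Bigr)
 =\sqrt2Ax+\frac{Ze}{\sqrt2}+\frac{g\,x}{\sqrt d},
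\]
where $g=\sqrt2\,e\cdot x+\sqrt{3/2}\,aZ$. For $u\perp\cA_d$ the matrix $\E[u\otimes X]$ is trace-free, and so $\cQ(u)=|\mathcal L^*u|^2$. Let $\Pi$ be the orthogonal projection onto $\cA_d^\perp$. The maximum of $\cQ$ equals $\|\Pi\mathcal L\|_{\rm op}^2$. It is attained in the range of $\Pi\mathcal L$, which consists of gradients of polynomials.

Let $\|A\|_\HS^2+|e|^2+a^2=1$ and $U=\mathcal L(A,e,a)$. By \ref{F:moments} and \ref{F:shell}, $g$ and $Z$ have bounded moments of each fixed order. The constant fields $e_1,\dots,e_d$ and $x/\sqrt d$ form an orthonormal basis of $\cA_d$, and
\[
 \E U=\frac{\E[gX]}{\sqrt d},\qquad
 \frac{\E[U\cdot X]}{\sqrt d}=\frac{e\cdot m}{\sqrt{2d}}+\frac{\E[gZ]}{\sqrt d}.
\]
Since $|\E[gX]|\le\|g\|$, we get $\|U-\Pi U\|=O(d^{-1/2})$. Next,
\begin{align*}
 \bigl\|\sqrt2Ax+Ze/\sqrt2\bigr\|^2&=2\|A\|_\HS^2+\tfrac v2|e|^2+2\,e\cdot Am,\\
 \bigl\|g\,x/\sqrt d\bigr\|^2&=\E\bigl[g^2(1+Z/\sqrt d)\bigr]=2|e|^2+\tfrac{3v}2a^2+2\sqrt3\,a\,e\cdot m+O(d^{-1/2}).
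\end{align*}
The inner product of these two fields is $d^{-1/2}\,\E[g\,(\sqrt2\,X\cdot AX+Z\,e\cdot X/\sqrt2)]$. It is $O(\sqrt{\log d/d})$, by \ref{F:shell} and $\Tr A=0$. Hence
\[
 \|\Pi U\|^2=2\|A\|_\HS^2+\bigl(2+\tfrac v2\bigr)|e|^2+\tfrac{3v}2a^2+2\,e\cdot Am+2\sqrt3\,a\,e\cdot m+O(d^{-1/3}).
\]
The main term is at most the quadratic form of \eqref{eq:matrix} at the unit vector $(\|A\|_\HS,|e|,|a|)$. Write $m=|m|\hat m$ with $|\hat m|=1$. Equality holds up to $O(1/d)$ when $a\ge0$ and $e$, $A$ are non-negative multiples of $\hat m$ and $\hat m\otimes\hat m-I/d$. The matrix \eqref{eq:matrix} has non-negative entries, so it has a non-negative top eigenvector. This proves the lemma.

\section{The two-point kernel}\label{app:kernel}

We prove Lemma~\ref{lem:kernel}. The pair $(\xi\cdot x,\xi\cdot y)$ is centered Gaussian with covariance
\[
 \Sigma=\begin{pmatrix}1+\alpha&\gamma\\\gamma&1+\beta\end{pmatrix}.
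\]
Let $\phi_\Sigma$ be its density. Conditioning also on the common value of $\xi\cdot x$ and $\xi\cdot y$ gives
\begin{equation}\label{eq:Kint}
 K(x,y)=\int_{-t_0}^{t_0}d\,\E[\xi\otimes\xi\mid\xi\cdot x=\xi\cdot y=t]\,\frac{\phi_\Sigma(t,t)}{\phi(t)}\dd t .
\end{equation}
For a test function $F$ evaluated at $(\xi\cdot x,\xi\cdot y)$, Gaussian integration by parts gives
\[
 d\,\E[F\,\xi\otimes\xi]=\E[F]\,I+\frac1d\,\E\bigl[F_{11}\,x\otimes x+F_{22}\,y\otimes y+F_{12}(x\otimes y+y\otimes x)\bigr].
\]
Move the derivatives onto $\phi_\Sigma$, and use $\partial_{11}\phi_\Sigma=2\partial_\alpha\phi_\Sigma$, $\partial_{22}\phi_\Sigma=2\partial_\beta\phi_\Sigma$ and $\partial_{12}\phi_\Sigma=\partial_\gamma\phi_\Sigma$. This shows that the integrand in \eqref{eq:Kint} is obtained by applying the operator
\[
 I+\frac1d\bigl(2\,x\otimes x\,\partial_\alpha+2\,y\otimes y\,\partial_\beta+(x\otimes y+y\otimes x)\,\partial_\gamma\bigr)
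\]
to $\phi_\Sigma(t,t)/\phi(t)$.

For $\omega\le1/10$ the eigenvalues of $\Sigma$ lie in $[0.9,1.1]$. So the integrand has norm at most $C(1+t^2)e^{-2t^2/5}$, and extending the integral to $\R$ costs $O(e^{-t_0^2/3})$. Finally,
\[
 \int_\R\frac{\phi_\Sigma(t,t)}{\phi(t)}\dd t=(2+\alpha+\beta-2\gamma-\det\Sigma)^{-1/2}=\bigl((1-\gamma)^2-\alpha\beta\bigr)^{-1/2}=k,
\]
and $2\partial_\alpha k=\beta k^3$, $2\partial_\beta k=\alpha k^3$, $\partial_\gamma k=(1-\gamma)k^3$. This proves the lemma.

\end{document}
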